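# The β-assignment problems in one pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(S,T,E)$ be a bipartite graph on $n$ jobs and polynomially many workers. A β-assignment gives every job to an adjacent worker, and $\beta(G)$ is the least possible maximum load of a worker. Suppose the edges can be read only once, in an arbitrary order fixed in advance. With $\tilde O(n)$ bits of memory, the best approximation ratio known so far is $\tilde O(n^{1/3})$. This paper shows that the exponent $1/3$ is not optimal. A randomized one-pass algorithm achieves the ratio $\tilde O(n^{7/22})$ with high probability. More generally, $\tilde O(nB)$ bits give the ratio $\tilde O((n/B)^{7/22})$ for every $1\le B\le n$. The memory bound includes all working space, but the running time is exponential. Bicriteria results follow for the bottleneck and the weighted problems with bounded positive integer weights and a given load bound.

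*Keywords:* Assignment; Semi-matching; Load balancing; Streaming; Entropy

## 1. Introduction

Chang and Ho [2] studied the following problem, which they attribute to Chang and Lee. A bipartite graph $G=(S,T,E)$ records which workers of $T$ can do which jobs of $S$, and $n=|S|$. A *β-assignment* is a set $X\subseteq E$ with exactly one edge at each job. Its load is
$$\beta(X)=\max_{j\in T}\deg_X(j).$$
The *cardinality problem* asks for a β-assignment of the least load $\beta(G)$. When edges have weights, the *bottleneck problem* and the *weighted problem* ask for one that also maximizes the least weight and the total weight, respectively. The cardinality problem is now also known as semi-matching or load balancing. If no job is isolated, then [2, Section 2]
$$\beta(G)=\max_{\emptyset\ne A\subseteq S}\big\lceil |A|/|N_G(A)|\big\rceil, \tag{1}$$
where $N_G(A)$ is the set of neighbors of $A$.

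The algorithms of [2] scan the edges repeatedly. In the *one-pass model*, $S$ and $T$ are known and each edge is presented once. The order is arbitrary but independent of the algorithm's random choices. After the last edge, the algorithm must output a β-assignment. It has *ratio* $\rho$ if the load is at most $\rho\beta(G)$. The notation $\tilde O$ hides powers of $\log(n+|T|)$.

Konrad and Rosén [6] obtained the ratio $O((n/B)^{1/2})$ with $\tilde O(nB)$ bits. Assadi, Bernstein, Langley, Lau and Wang [1] proved a lower bound of $n^{1/4-o(1)}$ on the ratio attainable with $\tilde O(n)$ bits. The closest earlier work is that of Hoppenworth, Mahabadi and Tarnawski [3, Corollary 8]. They reached $\tilde O(n^{1/3})$ with $\tilde O(n)$ bits and pointed out the remaining gap. This paper lowers the exponent to $7/22=0.318\ldots$.

**Theorem 1.1.** *Let $1\le B\le n$, and suppose no job is isolated. There is a randomized one-pass algorithm that uses $\tilde O(nB)$ bits and exponential time and, with probability at least $1-1/n$, outputs a β-assignment $X$ with*
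$$\beta(X)\le \tilde O\big((n/B)^{7/22}\big)\,\beta(G).$$

The theorem does not close the gap to $n^{1/4}$, and it leaves open whether polynomial time suffices. Nothing new is claimed for the offline and two-party versions of the problem.

Section 2 gives the tools, Section 3 proves Theorem 1.1, and Section 4 treats edge weights.

## 2. Skeletons and samples

A subgraph $H$ of $G$ is a *$\rho$-skeleton* if $|N_H(A)|\ge |A|/\rho$ for every $A\subseteq S$ that is covered by a matching of $G$. This is a form of the skeletons of [6] and the sparsifiers of [1], and the next lemma is standard.

**Lemma 2.1.** *Let $H$ be a $\rho$-skeleton of $G$, where $\rho$ is an integer. If the jobs of $A\subseteq S$ can be assigned in $G$ with load at most an integer $b$, then they can be assigned in $H$ with load at most $\rho b$.*

**Proof.** Every $A'\subseteq A$ contains at least $|A'|/b$ jobs that are assigned to distinct workers. Hence $|N_H(A')|\ge |A'|/(\rho b)$. Apply (1) to the subgraph of $H$ induced by $A\cup T$. □

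Fix an integer $L\ge100$ with $2^L\ge n+|T|$. Until Section 4 it is the least such integer. Put
$$t=168L^2,\qquad \lambda=16Lt^3.$$

The second lemma concerns jobs that have lists of $D$ workers each. It says that if random samples from the lists fall in a set $Z$, then about $|Z|/D$ premarked workers meet nearly all of those lists. The set $Z$ may depend on the random choices. The proof takes a union bound over short descriptions of sets, in the spirit of Kleitman and Winston [5] and Karger [4].

**Lemma 2.2.** *Let $J\subseteq S$, and for each $i\in J$ let $\Gamma(i)$ be a fixed set of $D$ workers. Mark the workers $(n+t)$-wise independently, each with probability $p=\min\{1,28L^2/D\}$. From each $\Gamma(i)$ draw $6L$ workers uniformly and independently, with repetition, and call them the probes of $i$. With probability at least $1-2^{-2L}$, the following hold.*

(a) *Each $\Gamma(i)$ contains fewer than $t$ marked workers.*

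(b) *For every $Z\subseteq T$ with $|Z|\le n$ there is a set $F$ of at most $\lambda|Z|/D$ marked workers with this property: among the jobs having all their probes in $Z$, at most $|Z|$ have $\Gamma(i)\cap F=\emptyset$.*

**Proof.** Write $N=2^L$, $h=\lceil D/(4L)\rceil$ and $\Gamma(P)=\bigcup_{i\in P}\Gamma(i)$. Statement (a) fails with probability at most
$$n\binom Dt p^t\le n(e/6)^t\le N^{-4}.$$

Call a job $i$ *deceptive* for $Z$ if all its probes lie in $Z$ although $|\Gamma(i)\cap Z|<D/2$. For fixed $Z$ these events are independent, and each has probability at most $N^{-6}$. So the probability that some nonempty $Z$ has at least $|Z|$ deceptive jobs is at most $\sum_{r\ge1}N^{2r}N^{-6r}\le2N^{-4}$.

Consider also the following property.

(∗) If $r\ge1$, $rh\le n$, and $P,P'\subseteq J$ satisfy $|P|\le2r$, $|P'|=r$ and $|\Gamma(P)\cap\Gamma(P')|\ge rh$, then $\Gamma(P)\cap\Gamma(P')$ contains a marked worker.

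For each $r$ there are at most $N^{3r}$ pairs $P,P'$. Any $rh\le n$ fixed workers are all unmarked with probability $(1-p)^{rh}\le e^{-7Lr}\le N^{-7r}$. Hence (∗) fails with probability at most $2N^{-4}$.

The three failure probabilities sum to less than $N^{-2}$. Assume that none of the failures occurs, and fix $Z$.

Let $Z_0=Z$, and let $J_0$ be the set of jobs with $|\Gamma(i)\cap Z|\ge D/2$. It suffices to find a set $F$ that meets the list of every job in $J_0$. Given $J_s$ and $Z_s$, build $P_s\subseteq J_s$ greedily from the empty set: while some job of $J_s$ has at least $h$ workers in $Z_s-\Gamma(P_s)$, add such a job to $P_s$. Then put
$$Z_{s+1}=Z_s\cap\Gamma(P_s),\qquad J_{s+1}=\{i\in J_s:\ \Gamma(i)\cap\Gamma(P_s)\text{ has no marked worker}\}.$$

We claim that $|P_{s+1}|\le|P_s|/2$. If $P_s$ is empty, so are $Z_{s+1}$ and $P_{s+1}$. Otherwise, suppose the claim fails, and let $P'$ consist of the first $r=\lceil|P_s|/2\rceil$ jobs of $P_{s+1}$. Their lists cover at least $rh$ workers of $Z_{s+1}\subseteq Z\cap\Gamma(P_s)$, so $rh\le n$. Since $P'\subseteq J_{s+1}$, no worker of $\Gamma(P')\cap\Gamma(P_s)$ is marked. This contradicts (∗).

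As $|P_0|\le n<2^L$, the sets $P_L$ and $Z_{L+1}$ are empty. Each job of $J_s$ has at most $h-1<D/(4L)$ workers in $Z_s-Z_{s+1}$. A job of $J_{L+1}$ would therefore have at least $D/2-(L+1)D/(4L)>0$ workers in $Z_{L+1}$. Thus $J_{L+1}$ is empty.

Let $F$ be the set of marked workers in $\bigcup_s\Gamma(P_s)$. It meets the list of every job in $J_0$. By (a),
$$|F|\le 2t|P_0|\le 2t|Z|/h\le 8Lt|Z|/D\le\lambda|Z|/D.\qquad\square$$

The last tool is the frequency summary of Misra and Gries.

**Lemma 2.3** [7]**.** *A deterministic one-pass algorithm that stores at most $n$ keys with counters can estimate the frequency of any key at any time. If $m$ items have been read and the key has occurred $c$ times, the estimate is an integer between $c-m/n$ and $c$.*

## 3. The cardinality β-assignment problem

We may assume that $B$ is a power of two. Put
$$\alpha=\big\lceil\lambda^2(n/B)^{7/22}\big\rceil.$$
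The algorithm builds a $2\alpha$-skeleton $H$. It stores the first edge of every job. In addition, it runs the procedure below for every power of two $k$ with $\alpha\le k\le n$. The procedure ensures that the jobs of each $k$-edge matching have more than
$$z=k/\alpha$$
neighbors in $H$.

The procedure has two parts. *Filters* give each job three labels, in such a way that few jobs share the same labels. They develop the idea in [6] of separating jobs that have been given the same worker. *Collectors* then store matchings in which many jobs share labels.

A collector must split its input into up to $D/B$ batches, where $D$ is the length of the jobs' lists. This weakens each of its guarantees by that factor. Lemma 2.2 compensates, because it divides the number of relevant labels by $D$.

### 3.1. Filters

For each $D\in\{B,2B,4B,\dots,2^L\}$, define
$$f=\frac{\lambda z}{D},\qquad b_0=n,\qquad c_d=\Big\lceil\frac{\lambda f^{d-1}b_{d-1}D}{k}\Big\rceil,\quad b_d=c_d+D\qquad(d=1,2,3).$$
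Let $\mathcal T_D$ be a complete $t$-ary tree with four levels. Its nodes at levels 1, 2 and 3 are *filters*, and there are at most $3t^2$ of them. Its $t^3$ leaves are *collectors*. Every input edge is given to the root of every tree.

An edge $(i,j)$ reaches a node at level $d$ together with the *prefix* $\pi(i)=(y_1(i),\dots,y_{d-1}(i))$. These labels are supplied by the ancestors of the node. At a given node, the prefix of a job never changes.

A filter *admits* at most $D$ edges of each job. The workers of those edges form the *list* of the job. The filter remembers the length of each list but stores only selected edges.

Each filter has its own marking of the workers as in Lemma 2.2. The marking is obtained from a random polynomial with $n+t$ coefficients over the field of order $2^L$. For each job, the filter also chooses $6L$ independent uniform *probe positions* in $\{1,\dots,D\}$ in advance. Finally, it runs two summaries from Lemma 2.3 on its admitted edges, one with key $j$ and one with key $(\pi(i),j)$.

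**Procedure Filter** (level $d$ of $\mathcal T_D$, edge $(i,j)$)

- **case 1.** The list of $i$ already has $D$ workers.
  - For each $r\le t$ such that the list has an $r$th marked worker $y$, pass the edge to the $r$th child with $y_d(i)=y$.
- **case 2.** The list is shorter, and the estimate for $j$ is at least $c_1$ or the estimate for $(\pi(i),j)$ is at least $c_d$.
  - *Reject* the edge.
- **case 3.** Otherwise.
  - *Admit* the edge, append $j$ to the list of $i$, and update both summaries.
  - Add the edge to $H$ if $D=B$, or if it occupies a probe position, or if $j$ is one of the first $t$ marked workers of the list.

**Lemma 3.1.** *Consider the jobs that reach a fixed node of $\mathcal T_D$ below level $d$. At most $b_1$ of them share a value of $y_d$, and at most $b_d$ of them share a value of $(y_1,\dots,y_d)$.*

**Proof.** The ancestor at level $d$ admits at most $nD$ edges, so its estimates are too small by at most $D$. By case 2, it admits at most $c_1+D$ edges with a given worker and at most $c_d+D$ edges with a given key $(\pi(i),j)$. For each job $i$ under consideration, it has admitted the edge $(i,y_d(i))$. □

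### 3.2. Collectors

No list has $2^L$ workers, so no edge goes beyond the root of $\mathcal T_{2^L}$. Let $D<2^L$.

A collector of $\mathcal T_D$ *accepts* an edge that reaches it if and only if some filter of $\mathcal T_{2D}$ admits that edge. It therefore accepts at most $6t^2nD$ edges. It gathers them into consecutive *batches* of $6t^2nB$ edges, the last of which may be shorter. There are at most $D/B$ batches.

A matching is *$s$-thick* for a function $g$ on jobs if every value that $g$ takes on the jobs of the matching is taken at least $s$ times there. Put
$$\theta=\frac{kB}{\lambda D},\qquad \ell=\Big\lceil\frac{\lambda n}{k}\Big\rceil.$$
Each collector forms its own *first groups* and *second groups*, and remembers them from batch to batch. A worker is *exhausted* once it belongs to $\ell$ first groups.

**Procedure Collect** (one batch)

1. While the batch contains a nonempty matching $Q$ such that
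   - no job of $Q$ is in a first group and no worker of $Q$ is exhausted,
   - $Q$ is $(\theta/f)$-thick for each of $y_1,y_2,y_3$, and
   - $Q$ is $(\theta/f^2)$-thick for $(y_1,y_2)$,

   make $Q$ a first group and add it to $H$. For each $(i,j)\in Q$, set $U(i)=Q$ and $w(i)=j$.
2. While the batch contains a nonempty matching $Q$ such that
   - every job of $Q$ is in a first group and in no second group,
   - $Q$ is $(\theta/f^2)$-thick for $(y_1,y_2)$, and
   - $Q$ is $(\theta/z)$-thick for $w$,

   make $Q$ a second group and add it to $H$. For each of its jobs $i$, set $V(i)=Q$.
3. Discard the batch.

The matchings are found by running through all subsets of the batch. This takes exponential time but only linear space. Call the whole construction **Algorithm Skeleton**.

### 3.3. Verification

The lists of a filter depend only on the input and on the markings of its ancestors. They are independent of its own marking and probe positions. Hence Lemma 2.2 applies to each filter, with $J$ the set of jobs whose lists reach length $D$. Over all $k$ and $D$ there are at most $6L^2t^2\le2^L$ filters. With probability at least $1-2^{-L}$, the conclusions of Lemma 2.2 hold for all of them. Assume this from now on.

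Suppose, for a contradiction, that one of the values $k$ has a matching $M$ of $k$ edges whose job set $A$ satisfies
$$|Z|\le z,\qquad\text{where } Z=N_H(A). \tag{2}$$
Here $H$ is the final graph. Note that $z\le k/\lambda$. For each filter $v$, let $F_v$ be the set given by Lemma 2.2(b) for $Z$. It has at most $f$ workers, with $f$ taken for the tree containing $v$.

**Lemma 3.2.** *Under (2), some collector accepts a set $M'\subseteq M$ of at least $8k/\lambda$ edges, on whose jobs each of $y_1,y_2,y_3$ takes at most $f$ values.*

**Proof.** In each tree, define a *route* for each edge $(i,j)\in M$, starting at the root. The route stops at a filter that admits or rejects the edge. If case 1 applies at a filter $v$ and the list of $i$ meets $F_v$, the route continues to a child for which the new label lies in $F_v$. Such a child exists by Lemma 2.2(a). If the list misses $F_v$, the route stops.

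Call the edge *lost* if one of its routes stops through a rejection or a missed set $F_v$. We count the edges lost at one filter $v$ of level $d$.

- At most $nD/c_1\le k/\lambda$ workers ever reach frequency $c_1$. Each lies on at most one edge of $M$.
- Routes through $v$ carry at most $f^{d-1}$ different prefixes. By Lemma 3.1, or trivially if $d=1$, the filter admits at most $f^{d-1}b_{d-1}D$ edges with those prefixes. So at most $k/\lambda$ keys with those prefixes reach frequency $c_d$. Each such key causes the rejection of at most one edge of $M$.
- All probes of jobs in $A$ lie in $Z$. Hence at most $z\le k/\lambda$ routes stop because a list misses $F_v$.

For this $k$ there are at most $6Lt^2$ filters, so at most $18Lt^2k/\lambda$ edges are lost. Every edge admitted in $\mathcal T_B$ belongs to $H$, so by (2) at most $z$ edges of $M$ are admitted there. After both kinds of edges are removed, at least $k/2$ edges remain.

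Each remaining edge is admitted at the root of $\mathcal T_{2^L}$, and nowhere in $\mathcal T_B$. Thus there is a $D$ such that it is admitted somewhere in $\mathcal T_{2D}$ and nowhere in $\mathcal T_D$. Its route in $\mathcal T_D$ ends at a collector, which accepts it.

There are at most $Lt^3$ such collectors. One of them accepts at least $k/(2Lt^3)=8k/\lambda$ edges in this way. The labels of their jobs lie in the sets $F_v$ of its three ancestors. □

Fix this collector and its value of $D$.

**Lemma 3.3.** *Under (2), at least $k/\lambda$ jobs of $M'$ belong to both a first group and a second group.*

**Proof.** Consider one batch at the end of Step 1. Take the edges of $M'$ in the batch whose job is in no first group and whose worker is not exhausted.

Whenever a value of $y_1$, $y_2$, $y_3$ or $(y_1,y_2)$ violates the thickness required in Step 1, delete all edges with that value. This process must delete every edge, since a nonempty remainder would be another first group. Each value is deleted at most once. So the number of edges taken was at most
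$$3f\cdot\frac\theta f+f^2\cdot\frac{\theta}{f^2}=4\theta.$$

Next take the edges of $M'$ in the batch whose job, at the end of Step 2, is in a first group but in no second group. On these jobs $w$ takes values in $Z$. The same argument bounds their number by
$$f^2\cdot\frac\theta{f^2}+z\cdot\frac\theta z=2\theta.$$

Over all batches, these two counts total at most $6\theta D/B=6k/\lambda$. Moreover, the first groups contain at most $n$ edges, so at most $n/\ell\le k/\lambda$ workers are ever exhausted. This leaves at least $8k/\lambda-7k/\lambda$ jobs. □

**Theorem 3.4.** *Algorithm Skeleton uses $nBL^{O(1)}$ bits. With probability at least $1-2^{-L}$, the graph $H$ is a $2\alpha$-skeleton of $G$.*

**Proof.** There are $L^{O(1)}$ filters and collectors. Each keeps $nBL^{O(1)}$ edges, counters, group numbers and random bits. This proves the memory bound.

We now refute (2). Let $A^*$ be the set of jobs in Lemma 3.3. By Lemmas 3.1 and 3.2,
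$$k/\lambda\le|A^*|\le f^{d-1}b_{d-1}\qquad(d=1,2,3).$$
Thus the fraction defining $c_d$ is at least $D$, and $b_d\le3\lambda f^{d-1}b_{d-1}D/k$. Substituting $f=\lambda k/(\alpha D)$ gives
$$b_1\le\frac{3\lambda nD}{k},\qquad b_2\le\frac{9\lambda^3nD}{k\alpha},\qquad b_3\le\frac{27\lambda^6n}{\alpha^3}. \tag{3}$$

Groups of the same kind have disjoint job sets. If they are $s$-thick for a function, a value shared by at most $b$ jobs therefore appears in at most $b/s$ of them. Each value of $w$ is shared by at most $\ell\le 2\lambda n/k$ jobs. Using Lemma 3.1 and (3), we obtain three bounds on $A^*$.

- For each $d$, the number of values of $(y_d,U)$ is at most
$$R_1=f\cdot\frac{b_1}{\theta/f}\le\frac{3\lambda^4n}{\alpha^2B}.$$
- Given $(y_1,y_2)$, the number of values of $U$, and likewise of $V$, is at most
$$R_2=\frac{b_2}{\theta/f^2}\le\frac{9\lambda^6n}{\alpha^3B}.$$
- The number of values of $(w,V)$ is at most
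$$R_3=z\cdot\frac{\ell}{\theta/z}\le\frac{2\lambda^2nD}{\alpha^2B}.$$

Choose $i$ uniformly from $A^*$. Regard $y_1,y_2,y_3,w,U,V$ as random variables, and write $\operatorname{Ent}$ for Shannon entropy. Each group is a matching in $H$, so by (2) it contains at most $z$ jobs of $A^*$. Consequently
$$\operatorname{Ent}(i)\ge\log\frac k\lambda,\qquad \operatorname{Ent}(U),\ \operatorname{Ent}(V)\ge\log\frac{|A^*|}{z}\ge\log\frac\alpha\lambda. \tag{4}$$

We bound $\operatorname{Ent}(i)$ in two ways. First, at most $b_3$ jobs share all three labels. Hence
$$\operatorname{Ent}(i)\le \operatorname{Ent}(U)+\sum_{d=1}^3\operatorname{Ent}(y_d\mid U)+\log b_3\le3\log R_1-2\operatorname{Ent}(U)+\log b_3 .$$
By (4), this gives $k\alpha^2/\lambda^3\le R_1^3b_3$, and so
$$\alpha^{11}\le 729\,\lambda^{21}\,\frac{n^4}{kB^3}. \tag{5}$$

Secondly, $U$ and $w$ determine $i$, because a first group is a matching. Hence
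$$\operatorname{Ent}(i)\le\operatorname{Ent}(y_1,y_2,U,V)+\operatorname{Ent}(w\mid V)\le2\log f+2\log R_2+\log R_3-\operatorname{Ent}(V).$$
By (4), this gives $k\alpha/\lambda^2\le f^2R_2^2R_3$, and so
$$\alpha^{11}\le162\,\lambda^{18}\,\frac{kn^3}{DB^3}. \tag{6}$$

Multiply (5) by (6) and use $D\ge B$. Then
$$\alpha^{22}\le118098\,\lambda^{39}(n/B)^7<\lambda^{44}(n/B)^7,$$
contrary to the definition of $\alpha$. Thus (2) is impossible.

Finally, let $A$ be any nonempty set of jobs covered by a matching. If $|A|<2\alpha$, the stored first edges give $|N_H(A)|\ge1>|A|/(2\alpha)$. Otherwise, let $k$ be the largest power of two not exceeding $|A|$. Then $k>|A|/2\ge\alpha$. Any $k$ jobs of $A$ have more than $k/\alpha>|A|/(2\alpha)$ neighbors in $H$. □

**Proof of Theorem 1.1.** After the pass, apply Algorithm Cardinality of [2] to $H$ with its isolated workers omitted. This takes space linear in the size of $H$. By Theorem 3.4 and Lemma 2.1, with probability at least $1-2^{-L}\ge1-1/n$ the output has load
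$$\beta(H)\le2\alpha\,\beta(G)=O\big((n/B)^{7/22}L^{14}\big)\,\beta(G).\qquad\square$$

## 4. The bottleneck and the weighted β-assignment problems

Suppose each edge arrives with an integer weight between 1 and a known bound $W$. Fix $0<\varepsilon\le1$ and put $q=1+\lfloor\log_{1+\varepsilon}W\rfloor$. Take the least $L\ge100$ for which $2^L$ is at least each of $n+|T|$, $nq$ and $W$. Define $\alpha$ as in Section 3.

**Theorem 4.1.** *A randomized one-pass algorithm, using $qnBL^{O(1)}$ bits and exponential time, stores a subgraph $H$ that has the following property with probability at least $1-1/n$. For every β-assignment $X$ of $G$ there is a β-assignment $X'$ of $H$ such that*

- *$\beta(X')\le2q\alpha\,\beta(X)$, and*
- *the weight of each job's edge in $X'$ is at least $1/(1+\varepsilon)$ times the weight of its edge in $X$.*

**Proof.** Divide the edges into $q$ classes, class $r$ consisting of those with weight in $[(1+\varepsilon)^r,(1+\varepsilon)^{r+1})$. Run Algorithm Skeleton on each class, and let $H$ be the union of the outputs. Theorem 3.4 allows isolated jobs, so all runs succeed with probability at least $1-q2^{-L}\ge1-1/n$.

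For each class, apply Lemma 2.1 to the jobs whose edge in $X$ lies in that class. They can be reassigned within the stored edges of the same class with load at most $2\alpha\beta(X)$. The union of these assignments is $X'$. □

**Corollary 4.2.** *In the setting of Theorem 4.1, let an integer $b\ge\beta(G)$ be given, before or after the pass. With the same probability and memory bound, one can output a β-assignment of load at most $2q\alpha b$ whose least weight is at least $1/(1+\varepsilon)$ times the best attainable in $G$ with load at most $b$. The same holds for the total weight.*

**Proof.** Apply Algorithm Bottleneck or Algorithm Weight of [2] to $H$, with the load bound $2q\alpha b$ in place of the minimum load. Theorem 4.1, applied to an optimal assignment of load at most $b$, shows that this bound is feasible and gives the stated weight. □

## References

[1] S. Assadi, A. Bernstein, Z. Langley, L.C. Lau, R. Wang, Streaming and communication complexity of load-balancing via matching contractors, in: Proc. ACM-SIAM Symposium on Discrete Algorithms, 2025.

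[2] G.J. Chang, P.-H. Ho, The β-assignment problems, European Journal of Operational Research 104 (1998) 593–600.

[3] G. Hoppenworth, S. Mahabadi, J. Tarnawski, Improved sparsification for load balancing, arXiv:2611.39329, 2026.

[4] D.R. Karger, Random sampling in cut, flow, and network design problems, Mathematics of Operations Research 24 (1999) 383–413.

[5] D.J. Kleitman, K.J. Winston, On the number of graphs without 4-cycles, Discrete Mathematics 41 (1982) 167–172.

[6] C. Konrad, A. Rosén, Approximating semi-matchings in streaming and in two-party communication, ACM Transactions on Algorithms 12 (3) (2016), Article 32.

[7] J. Misra, D. Gries, Finding repeated elements, Science of Computer Programming 2 (1982) 143–152.
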